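# Estimating the Mean of a Heavy-tailed Distribution without Second-order Conditions: the Exact Price of Beating the Sample Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variance is infinite, extreme value estimators of the mean are asymptotically normal and converge faster than the sample mean, but these properties have rested on second- or third-order conditions. We give a data-driven sample fraction for which Peng's estimator has both properties for every regularly varying tail of index $\alpha\in(1,2)$, outside an exceptional set of sample sizes. The logarithmic measure of this set can be made to grow as slowly as desired, and no procedure can make it finite for every distribution. For gains over the sample mean ranging from arbitrarily slow to nearly parametric, we find the smallest possible worst-case growth of this measure, including the constant, and our rule attains it. There are no exceptional sample sizes in Hall's model. We also obtain a normal limit for Weissman's quantile estimator under regular variation alone, again outside an arbitrarily thin set.

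## 1. Introduction

Consider independent non-negative random variables $X_1,X_2,\dots$ with a common distribution function $F$ such that
$$\lim_{t\to\infty}\frac{1-F(tx)}{1-F(t)}=x^{-\alpha},\qquad x>0. \tag{1.1}$$
Unless stated otherwise $1<\alpha<2$, so the mean $\mu$ is finite and the variance is infinite. Put $\gamma:=1/\alpha$, let $Q$ be the quantile function of $F$, and set $U(x):=Q(1-1/x)$. The error of the sample mean is of exact order $U(n)/n$, and its limit law is stable and non-Gaussian.

Peng (2001) replaced the $k$ largest of the order statistics $X_{1,n}\le\dots\le X_{n,n}$ by a fitted Pareto tail. With the estimator of Hill (1975),
$$\hat\gamma(k):=\frac1k\sum_{j=1}^k\log\frac{X_{n-j+1,n}}{X_{n-k,n}},$$
his estimator and its standard error are
$$\hat\mu_n(k):=\frac1n\sum_{j=1}^{n-k}X_{j,n}+\frac kn\,\frac{X_{n-k,n}}{1-\hat\gamma(k)},\qquad 
\hat s_n(k):=\sigma(\hat\gamma(k))\,\frac{\sqrt k\,X_{n-k,n}}{n},$$
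where $\sigma^2(\gamma):=\gamma^4(1-\gamma)^{-4}(2\gamma-1)^{-1}$. They may be defined arbitrarily when $\hat\gamma(k)\notin(1/2,1)$. If $k\to\infty$, $k/n\to0$ and the bias is negligible, then
$$S_n(k):=\frac{\hat\mu_n(k)-\mu}{\hat s_n(k)}\overset d\to\mathcal N(0,1). \tag{1.2}$$
The error is then $k^{1/2-\gamma+o(1)}$ times that of the sample mean.

The difficulty is that (1.1) does not say which $k$ make the bias negligible. Peng (2001, 2004) and Johansson (2003) therefore assume a rate of convergence in (1.1). The standard example is Hall's model,
$$1-F(x)=c_1x^{-\alpha}+c_2x^{-\beta}+o(x^{-\beta}),\qquad c_1>0,\ c_2\ne0,\ \beta>\alpha. \tag{1.3}$$
Brahimi et al. (2012), whose work is our starting point, estimate the second term of (1.3) in order to reduce the bias, and they need a third-order condition. In these results $k$ is a deterministic sequence constrained by unknown features of $F$.

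We ask whether a single procedure can be asymptotically normal and faster than the sample mean under (1.1) alone. The answer is expressed through the logarithmic measure of a set $E$ of sample sizes,
$$\mathcal L_N(E):=\sum_{n\in E,\ n\le N}\frac1n .$$

* It can, for all sample sizes outside a set $E$ that depends on $F$. The statistician can make $\mathcal L_N(E)$ grow as slowly as desired. Peng's estimator with a data-driven $k$ suffices.
* No procedure that improves on the rate of the sample mean can keep $\mathcal L_N(E)$ bounded for every $F$.
* There is an exact exchange rate between accuracy and validity. Suppose that, for Pareto tails, a confidence interval based on $n$ observations is as accurate as the sample mean of $N\gg n$ observations. Then the smallest attainable worst-case growth of $\mathcal L_N(E)$ is $(1+o(1))\log(N/n)$.

Earlier results under (1.1) alone are of a different kind. The subsampling intervals of Romano and Wolf (1999) are asymptotically valid along all sample sizes, but their length is of order $U(n)/n$. Trimmed sums are asymptotically normal, but around a trimmed mean (Csörgő et al., 1986). For the tail index, Lederer et al. (2025) prove an oracle inequality under (1.1), in terms of an unknown oracle sample fraction. Other adaptive choices of $k$ are due to Drees and Kaufmann (1998), Grama and Spokoiny (2008) and Boucheron and Thomas (2015). The confidence sets of Carpentier and Kim (2014) and Zhou (2026) for the tail index use second-order structure. To our knowledge, no choice of $k$ was known to give (1.2) throughout the class (1.1), even for most $n$.

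Several ingredients are borrowed. We measure departures from linearity in the Pareto quantile plot (Beirlant et al., 1996) and compare them with the noise level, as in Lepski (1990). We transfer a sample fraction from smaller sample sizes to the actual one, as in Hall (1990). The idea that an arbitrary sequence can be predicted at most times or scales appears in Drucker (2013) and Qiao and Valiant (2019). Our lower bounds iterate tail perturbations of the kind used by Hall and Welsh (1984). They are related to the obstructions to adaptive confidence sets in Low (1997) and Szabó et al. (2015), which are usually avoided by assuming self-similarity (Giné and Nickl, 2010). We make no such assumption.

Section 2 defines the sample fraction and states the results, and Section 3 illustrates them. The proofs are in Section 4 and concluding notes in Section 5. Four auxiliary lemmas are proved in the Appendix.

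## 2. Main results

Let $h(s):=\log U(e^s)$ for $s>0$. A Pareto tail corresponds to an affine $h$. For a function $f$, put
$$D_w(f;i):=\inf_{a,b\in\mathbb R}\ \sup_{|s-i|\le w}|f(s)-a-bs| .$$
We call $d_i:=D_1(h;i)$ the *defect* of $F$ at the integer level $i$. Condition (1.1) implies $d_i\to0$, but gives no rate and no regularity.

The procedure has one input, which fixes the gain being sought. It is a function $\lambda:[0,\infty)\to[0,\infty)$ such that
$$\lambda\text{ is concave, increasing and unbounded, and }\lambda(t)\le t. \tag{2.1}$$
Such a function is 1-Lipschitz, and $\lambda(t)/t$ is non-increasing. Set
$$\lambda_n:=\lambda(\log n),\qquad K_n:=e^{\lambda_n},\qquad J_n:=\lceil\lambda_n^{1/4}\rceil .$$
The number $K_n$ is a cap on the sample fraction. For $0<d\le1$ let
$$\phi_i(d):=\min\left\{1,\ \frac{2\log(1/d)}{\lambda\big(i+2\log(1/d)\big)}\right\},\qquad\phi_i(0):=1 .$$
This is a non-increasing function of $d$. Its meaning is as follows. A defect $d$ at level $i$ becomes detectable at sample size about $e^id^{-2}$, when $d^{-2}$ observations lie above that level. The number $\phi_i(d)$ expresses $d^{-2}$ as a power of the cap at that sample size. Define
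$$\kappa_i:=\phi_i(d_i),\qquad\kappa_F:=\liminf_{i\to\infty}\kappa_i\in[0,1].$$
The value $\kappa_F=0$ is allowed throughout.

For large $n$, the sample fraction is chosen in four steps.

**Step 1.** Put $n_i:=ne^{-i}$ and $\mathcal I_n:=\{i\in\mathbb N: i\ge J_n,\ n_i\ge J_n^3\}$. From the Pareto quantile plot $\hat h(s):=\log X_{n-\lfloor ne^{-s}\rfloor,n}$, compute
$$\hat d_i:=\min\{1,\,2D_2(\hat h;i)\},\qquad i\in\mathcal I_n .$$
Set $\hat d_i:=1$ if an order statistic involved is zero.

**Step 2.** Compute the cautious choice
$$\hat k':=\Big\lfloor\min\Big\{J_n,\ \min_{i\in\mathcal I_n}1/\hat d_i\Big\}\Big\rfloor .$$

**Step 3.** Call $i\in\mathcal I_n$ *significant* if $\sqrt{n_i}\,\hat d_i\ge(\lambda_n+\log n_i)^2$. Let $\hat\kappa$ be the minimum of $\phi_i(\hat d_i)$ over the significant levels, with $\hat\kappa:=1$ if there are none. Put
$$\hat k'':=\big\lfloor\exp\big(\hat\kappa\lambda_n-\sqrt{\lambda_n}\big)\big\rfloor .$$

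**Step 4.** Take $\hat k:=\max\{\hat k',\hat k''\}$.

The essential feature is that the rule has a long memory. A defect seen far below the threshold still restricts $\hat k$, even if the plot looks straight above it. Our first theorem gives the accuracy of the procedure.

**Theorem 2.1.** *Assume (1.1) with $1<\alpha<2$, and (2.1). Then, for every $\eta>0$, as $n\to\infty$,*
$$\frac{\hat s_n(\hat k)}{U(n)/n}\overset p\to0\qquad\text{and}\qquad\frac{\hat s_n(\hat k)}{U(n)/n}=O_p\big(K_n^{-\kappa_F(\gamma-1/2)+\eta}\big).$$

To describe the exceptional set, let
$$\theta:=\frac{\gamma-1/2}{1-\gamma}=\frac{2-\alpha}{2(\alpha-1)} .$$
For $0\le\kappa\le1$, let $\Psi_\kappa(N)$ be the unique root $x\in[0,\log N]$ of
$$x=\theta\{\lambda(\log N-x)-\kappa\lambda(\log N)\}. \tag{2.2}$$
By (2.1),
$$\frac{\theta(1-\kappa)}{1+\theta}\,\lambda_N\le\Psi_\kappa(N)\le\min\Big\{\theta(1-\kappa)\lambda_N,\ \frac{\theta\log N}{1+\theta}\Big\}. \tag{2.3}$$
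Note that $\Psi_0(N)=\log(N/n)$, where the real number $n$ solves $n^{\gamma-1}K_n^{1/2-\gamma}=N^{\gamma-1}$. This is the quantity in the Introduction. The main result is the following.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, there is a non-random set $E\subset\mathbb N$ with*
$$\mathcal L_N(E)\le\Psi_{\kappa_F}(N)+o(\log K_N) \tag{2.4}$$
*such that*
$$S_n(\hat k)\overset d\to\mathcal N(0,1),\qquad\text{as }n\to\infty,\ n\notin E .$$
*One may take $E=\emptyset$ if, for some constant $C$,*
$$d_j\le Cd_i\quad\text{for all large }i\text{ and all }j\ge i. \tag{2.5}$$

The next theorem shows that no method can improve (2.4), whether or not it corrects for bias. Let $\mathcal P_\alpha$ be the class of laws on $[1,\infty)$ with a positive density that equals $\alpha x^{-\alpha-1}$ for all large $x$. The statistic $\tilde\mu_n$ below may be an estimator or an upper confidence limit.

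**Theorem 2.3.** *Fix $1<\alpha<2$, and let $\tilde\mu_n=\tilde\mu_n(X_1,\dots,X_n)$ be arbitrary statistics, which may depend on $\alpha$.*

*(i) Let $\lambda$ satisfy (2.1). Suppose that for every $F\in\mathcal P_\alpha$ and every $\eta>0$,*
$$\tilde\mu_n-\mu=O_p\big(n^{\gamma-1}K_n^{1/2-\gamma+\eta}\big). \tag{2.6}$$
*Then for every $\kappa\in[0,1)$ there are a law $F$, with $1-F(x)\sim x^{-\alpha}$ and $\kappa_F\ge\kappa$, and a set $E$ such that*
$$\limsup_{N\to\infty}\frac{\mathcal L_N(E)}{\Psi_\kappa(N)}\ge1\qquad\text{and}\qquad P_F(\tilde\mu_n<\mu)\to1\ \text{ along }E .$$

*(ii) Suppose only that, for every $F\in\mathcal P_\alpha$, $\tilde\mu_n-\mu=o_p(n^{\gamma-1})$ outside some set of finite logarithmic measure. Then there are a law $F$ with $1-F(x)\sim x^{-\alpha}$ and a set of infinite logarithmic measure along which $n^{1-\gamma}(\mu-\tilde\mu_n)\overset p\to\infty$.*

Part (ii) says that an estimator which beats the sample mean in rate on Pareto tails is, for some other regularly varying tail, infinitely worse than it along a large set of sample sizes.

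The method also applies to the quantile estimator of Weissman (1978), on which $\hat\mu_n$ is built.

**Theorem 2.4.** *Assume (1.1) with any $\alpha>0$, and (2.1). There is a set $E$ with $\mathcal L_N(E)=o(\log K_N)$ such that the following holds. If $np_n$ has a positive finite limit, $k=\hat k'$ and $\hat x_n:=X_{n-k,n}\{k/(np_n)\}^{\hat\gamma(k)}$, then*
$$\frac{\sqrt k}{\hat\gamma(k)\log\{k/(np_n)\}}\,\log\frac{\hat x_n}{Q(1-p_n)}\overset d\to\mathcal N(0,1),\qquad\text{as }n\to\infty,\ n\notin E. \tag{2.7}$$

For $F\in\mathcal P_\alpha$ the defects vanish eventually, so $\kappa_F=1$ and (2.5) holds. Theorems 2.1–2.3 therefore give the following statement on confidence intervals. Here $\Phi$ is the standard normal distribution function.

**Corollary 2.1.** *Let $0<\zeta<1$. Under the assumptions of Theorem 2.1, the interval*
$$\hat\mu_n(\hat k)\pm\Phi^{-1}(1-\zeta/2)\,\hat s_n(\hat k)$$
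*has length $o_p(U(n)/n)$, and its coverage tends to $1-\zeta$ outside a set satisfying (2.4). Its endpoints satisfy (2.6) on $\mathcal P_\alpha$. For any interval whose endpoints do so, and any $\kappa<1$, there is a law satisfying (1.1), with $\kappa_F\ge\kappa$, whose coverage tends to zero along a set $E$ with $\limsup_N\mathcal L_N(E)/\Psi_\kappa(N)\ge1$.*

## 3. Illustrative examples

**Example 3.1 (thin exceptional sets).** Given any $\omega_N\to\infty$, there is a function $\lambda$ satisfying (2.1) with $\lambda_N=o(\omega_N)$. With this choice, $\mathcal L_N(E)=o(\omega_N)$ for every $F$ satisfying (1.1).

More generally, if $K_n=n^{o(1)}$ then $E$ has logarithmic density zero, that is, $\mathcal L_N(E)=o(\log N)$. The optimal worst-case growth is then
$$\Psi_0(N)\sim\frac{2-\alpha}{2(\alpha-1)}\log K_N .$$

**Example 3.2 (polynomial rates).** Take $\lambda(t)=t$. Then $\Psi_\kappa(N)=(1-\kappa)(2/\alpha-1)\log N$.

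Suppose $1-F(x)=c_1x^{-\alpha}+O(x^{-\beta})$, and put $\rho:=\beta/\alpha-1$. Inversion gives $h(s)=\gamma\log c_1+\gamma s+O(e^{-\rho s})$, so $\kappa_F\ge2\rho/(1+2\rho)$. In Hall's model (1.3), $e^{\rho i}d_i$ has a positive finite limit, so (2.5) holds. One interval, which uses neither $\alpha$ nor $\beta$, therefore has all the following properties.

| Assumption on the tail | Length at most | Upper logarithmic density of $E$ |
|---|---|---|
| (1.1) only | $o_p(U(n)/n)$ | at most $(2-\alpha)/\alpha$ |
| $c_1x^{-\alpha}+O(x^{-\beta})$ | $n^{-(\beta-1)/(2\beta-\alpha)+o_p(1)}$ | at most $(2-\alpha)/(2\beta-\alpha)$ |
| Hall's model, e.g. Fréchet or Burr | $n^{-(\beta-1)/(2\beta-\alpha)+o_p(1)}$ | $E$ is empty |
| eventually Pareto | $n^{-1/2+o_p(1)}$ | $E$ is empty |

Both densities are optimal among intervals with the accuracy of the last row. For the second row, note that the law constructed in Section 4.3 with $\kappa=2\rho/(1+2\rho)$ has tail $x^{-\alpha}+O(x^{-\beta})$.

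**Example 3.3 (log-gamma tails).** Let $\log X_1$ have a gamma law with rate $\alpha$ and shape $a\ne1$. This law is outside Hall's model. Here $h''(s)\sim(1-a)\gamma s^{-2}$, so $d_i\asymp i^{-2}$ and $E$ is empty. The choice $\lambda(t)=4\log(1+t/4)$ gives $\kappa_F=1$ and $\hat k=(\log n)^{4+o_p(1)}$.

**Example 3.4 (the tail index behaves differently).** Let $\tilde\gamma_n$ be an upper confidence limit for $\gamma$ that is consistent for all eventually Pareto tails. Take a strictly increasing sequence $\gamma^{(j)}\to\gamma$, and let $h$ be continuous with slope $\gamma^{(j)}$ on $[s_j,s_{j+1}]$.

Once $s_1,\dots,s_j$ are fixed, the law with $s_{j+1}=\infty$ has $P(\tilde\gamma_n<\gamma)\ge1-1/j$ for all $n$ beyond some $N_j$. Given any $N_j'>N_j$, a choice $s_{j+1}\ge\log(jN_j')$ changes these probabilities by at most $1/j$ for $n\le N_j'$. The resulting law satisfies (1.1), and coverage tends to zero on arbitrarily long blocks $[N_j,N_j']$.

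So Theorem 2.2 has no counterpart for $\gamma$. It holds for the mean because the mean is sensitive only to the slope of $h$ near the edge of the sample, and not to its limiting slope.

## 4. Proofs

Statements are understood for large $n$. The letter $C$ denotes constants that may depend on $F$, on $\lambda$ and on the exponents $b,c$ below. We write $t=\log n$ and $J=J_n$.

We may assume $X_j=e^{h(\xi_j)}$, where the $\xi_j$ are independent standard exponential variables. Put $Z_k:=\xi_{n-k,n}$ and $\mathcal G_m:=\sigma(Z_k:m\le k<n)$. Since $U$ is regularly varying with index $\gamma$, Potter's bounds (de Haan and Ferreira, 2006, Proposition B.1.9) give, for every $\eta>0$, an $s_\eta$ such that
$$|h(s+v)-h(s)-\gamma v|\le\eta(1+v),\qquad s\ge s_\eta,\ v\ge0. \tag{4.1}$$

Let $\nu_i:=n_i^{-1/2}\log n_i$. Then $\nu_i=o(1/J)$ uniformly on $\mathcal I_n$. By Lemma A.2, there are events $\Omega_n$ with $P(\Omega_n)\to1$ on which
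$$2d_i-C\nu_i\le\hat d_i\le C\max_{|j-i|\le3}d_j+C\nu_i,\qquad i\in\mathcal I_n. \tag{4.2}$$
Consequently there is a non-random sequence $\underline k_n\to\infty$ such that, on $\Omega_n$,
$$\underline k_n\le\hat k'\le\hat k\le\max\{J,\,ne^{-\sqrt{\lambda_n}}\}=o(n). \tag{4.3}$$

For a fixed $b\in(0,1)$, the bias at sample fraction $k$ will be controlled by
$$B_n(k):=\sum_{i\ge I}d_ie^{-b(i-I)},\qquad I:=\lfloor\log(n/k)\rfloor. \tag{4.4}$$

### 4.1 Proof of Theorem 2.1

By (4.3) and (A.2), $Z_{\hat k}-\log(n/\hat k)\overset p\to0$. Hence $X_{n-\hat k,n}/U(n/\hat k)\overset p\to1$.

By Rényi's representation, the variables $k^{-1}\sum_{j\le k}(\xi_{n-j+1,n}-Z_k)$, $k<n$, are distributed as the successive averages of one standard exponential sequence. They therefore tend to 1 in probability, uniformly in $k\ge\underline k_n$. By (4.1), $\hat\gamma(\hat k)\overset p\to\gamma$. Using (4.1) once more,
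$$\frac{\hat s_n(\hat k)}{U(n)/n}=O_p\big(\hat k^{1/2-\gamma+\eta}\big)\qquad\text{for every }\eta>0 .$$
This and (4.3) prove the first assertion.

On $\Omega_n$, a significant level $i$ has $\hat d_i\ge\lambda_n\nu_i$. So (4.2) gives $\hat d_i\le Cd_j$ for some $j$ with $|j-i|\le3$. Since $d_j\to0$ and $\lambda$ is 1-Lipschitz and unbounded,
$$\phi_i(\hat d_i)\ge\phi_i(Cd_j)\ge\kappa_j-o(1),$$
uniformly in $i\ge J$. Thus $\hat\kappa\ge\kappa_F-o(1)$ and $\hat k\ge K_n^{\kappa_F-o(1)}$, which proves the second assertion. $\square$

### 4.2 Proof of Theorem 2.2

Fix $0<c<b<1-\gamma$, so that $c<1/2$, and put $\theta_c:=(1/2-c)/c$. We construct non-random sets $E'$ and $E''$ outside which the two choices $\hat k'$ and $\hat k''$ have negligible bias.

**Step 1: the cautious choice.** For integers $1\le k\le J$, let $i(J,k)$ be the first $i\ge J$ with $d_i>1/k$, or $\infty$ if there is none. With $A:=\max\{3,1/b\}$, put
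$$E':=\{n:\ |\log n-i(J_n,k)|\le A\log J_n\ \text{ for some }k\le J_n\}.$$
Each pair $(J,k)$ contributes logarithmic measure at most $2A\log J+1$. Hence
$$\mathcal L_N(E')=O(J_N^3)=o(\lambda_N). \tag{4.5}$$

On $\Omega_n$, (4.2) gives $2d_i\le1/\hat k'+1/J$, so $d_i\le1/\hat k'$ for all $i\in\mathcal I_n$. Therefore $i(J,\hat k')>t-3\log J$. If $n\notin E'$, this forces $i(J,\hat k')>t+A\log J$.

For $k=\hat k'$, the index $I$ in (4.4) lies in $[J,t]$. Splitting the sum at $t+A\log J$, we obtain
$$B_n(\hat k')\le C/\hat k'+CJ^{-bA}\le C/\hat k'\qquad\text{on }\Omega_n,\ n\notin E'. \tag{4.6}$$
This step is valid for every $\gamma>0$ and every $b\in(0,1)$.

**Step 2: a non-random bound for $\hat\kappa$.** Put $t_i:=i+2\log(1/d_i)\le\infty$. When $d_i>0$,
$$\sqrt{n_i}\,d_i=e^{(t-t_i)/2}\qquad\text{and}\qquad i\le t_i-\kappa_i\lambda(t_i). \tag{4.7}$$
Call $i$ *visible at $n$* if $i\ge J_n$ and $t_i\le t-6\log\lambda_n$. Let $\kappa(n)$ be the minimum of $\kappa_i$ over the visible levels, or 1 if there are none. We claim that
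$$\hat\kappa\le\kappa(n)\qquad\text{on }\Omega_n. \tag{4.8}$$

Let $i$ be visible with $\kappa_i<1$, and put $x:=t-t_i\ge6\log\lambda_n$. Then $n_i\ge e^x\ge J^3$, so $i\in\mathcal I_n$. Also $2\log(1/d_i)<\lambda(t_i)\le\lambda_n$, so $\log n_i\le x+\lambda_n$. It follows that
$$\sqrt{n_i}\,d_i=e^{x/2}\ge(2\lambda_n+x)^2\ge(\lambda_n+\log n_i)^2 .$$
In particular $d_i\ge\lambda_n\nu_i$, and (4.2) yields $\hat d_i\ge d_i$. Thus $i$ is significant and $\hat\kappa\le\phi_i(\hat d_i)\le\kappa_i$. This proves (4.8).

Put $\tau:=t-\kappa(n)\lambda_n\ge0$. The function $s\mapsto s-\kappa(n)\lambda(s)$ is non-decreasing, so (4.7) shows that every visible level is at most $\tau$. In other words,
$$i\ge J,\ \ i>\tau\quad\Longrightarrow\quad t_i>t-6\log\lambda_n. \tag{4.9}$$

Let $E''$ be the set of $n$ for which the following condition fails:
$$\sqrt{n_i}\,d_i\le\lambda_n^4\,e^{-(1/2-c)(i-\tau)}\qquad\text{for all }i\ge\tau+\tfrac14\sqrt{\lambda_n}. \tag{4.10}$$

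**Step 3: normality outside $E'\cup E''$.** Let $n\notin E'\cup E''$, and put $k^*:=n\exp(-\tau-\sqrt{\lambda_n})$. By (4.8), $\hat k''\le k^*$ on $\Omega_n$.

For $1\le k\le k^*$ we have $I\ge\tau+\sqrt{\lambda_n}-1$ and $k\le n_I$. So, for $i\ge I$, (4.10) gives
$$\sqrt k\,d_i\le\lambda_n^4\,e^{-(1/2-c)(I-\tau)}e^{c(i-I)} .$$
Since $c<b$,
$$\max_{1\le k\le k^*}\sqrt k\,B_n(k)\le C\lambda_n^4e^{-(1/2-c)\sqrt{\lambda_n}}\to0. \tag{4.11}$$
Together with (4.3) and (4.6), this shows that $\sqrt{\hat k}\,B_n(\hat k)\to0$ uniformly on $\Omega_n$.

It remains to handle the dependence between $\hat k$ and the estimator. We show that $\hat k$ is determined by order statistics well below $X_{n-\hat k,n}$, and apply Lemma A.4.

All the $\hat d_i$ are $\mathcal G_{m'}$-measurable, where $m':=\lfloor e^{-2}J^3\rfloor$. Hence so are $\hat k$ and the event $A':=\{\hat k\le J\}$. On $A'$ we have $\hat k/m'\to0$.

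Next, on $\Omega_n$ no level $i\ge\tau+\frac12\sqrt{\lambda_n}$ is significant. Indeed, for such $i\in\mathcal I_n$, (4.2) and (4.10) give
$$\sqrt{n_i}\,\hat d_i\le1+C\log n_i<(\lambda_n+\log n_i)^2 .$$
So on $\Omega_n$, $\hat k''$ equals the number $\tilde k$ obtained by using only the levels $i<\tau+\frac12\sqrt{\lambda_n}$ in its definition. Put $A'':=\{\tilde k>J\}$.

If $k^*\le J$, then $A''\cap\Omega_n$ is empty. Otherwise let $m'':=\lfloor k^*e^{\sqrt{\lambda_n}/2-2}\rfloor$. Then $\tilde k$ is $\mathcal G_{m''}$-measurable, $m''/n\to0$ and $k^*/m''\to0$.

The events $A'$ and $A''$ partition $\Omega_n$, and $\hat k=\tilde k$ on $A''\cap\Omega_n$. Apply Lemma A.4(i) to $(m',\hat k,A')$ and to $(m'',\tilde k,A'')$. In each case we first restrict the event to the part where the non-random bounds just obtained for $k$ and $\sqrt kB_n(k)$ hold. This preserves measurability and removes only a subset of $\Omega_n^c$. Adding the two conclusions gives
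$$\delta_n:=\sup_z|P(S_n(\hat k)\le z)-\Phi(z)|\to0,\qquad n\notin E'\cup E''. \tag{4.12}$$

**Step 4: the size of $E''$.** We show that each failure of (4.10) forces a later decrease of $\kappa(n)$. The decreases are then added up by a covering argument in the manner of the rising sun lemma.

Fix a large $N$ and put $T:=\log N$. Let $n\in E''$ satisfy $16J_N^2\le t\le T$, and let $i$ violate (4.10). Then $d_i>0$ and
$$i\ge t-\lambda_n+\tfrac14\sqrt{\lambda_n}\ge\tfrac14\sqrt t\ge J_N .$$
Taking logarithms in the violated inequality and using both parts of (4.7), we get
$$c(t_i-t)+4\log\lambda_n<(\tfrac12-c)\{\kappa(n)\lambda(t)-\kappa_i\lambda(t_i)\}.$$

Put $w:=t_i+7\log\lambda_n$. By (4.9), $w>t+1$. Replacing $t_i$ by $w$ changes the difference of the two sides by at most $\frac72\log\lambda_n$. Therefore
$$w-t\le\theta_c\{\kappa(n)\lambda(t)-\kappa_i\lambda(w)\}. \tag{4.13}$$
In particular $\lambda(w)\le(1+\theta_c)\lambda_n$, whence $t_i\le w-6\log\lambda(w)$. The function $s-6\log\lambda(s)$ is non-decreasing for large $s$, and $i\ge J_N$. So $i$ is visible at every $n'$ with $w\le\log n'\le T$, and
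$$\kappa(n')\le\kappa_i\qquad\text{for all such }n'. \tag{4.14}$$

Now cover the set $V:=\{\log n:n\in E''\}\cap[16J_N^2,T]$ from left to right. Let $v_1$ be its smallest point, with associated $i_1$ and $w_1$. Let $v_2$ be its smallest point that is at least $w_1$, and so on until $V$ is exhausted. Put $y_0:=1$ and $y_j:=\kappa_{i_j}$. By (4.13) and (4.14),
$$w_j-v_j\le\theta_c\{y_{j-1}\lambda(v_j)-y_j\lambda(w_j)\}. \tag{4.15}$$
If the last $w_j$ exceeds $T$, replace it by $T$. This preserves (4.15).

Let $x_j:=\sum_{l\le j}(w_l-v_l)$, with $x_0=w_0=0$. We claim that
$$x_j\le\theta_c\{\lambda(s-x_j)-y_j\lambda(s)\}\qquad\text{for all }s\ge w_j. \tag{4.16}$$
This is trivial for $j=0$. Suppose it holds for $j-1$. Apply it at $s=v_j$ and add (4.15). Since $v_j-x_{j-1}=w_j-x_j$, the result is (4.16) at $s=w_j$. It extends to larger $s$ because
$$\lambda(s-x_j)-y_j\lambda(s)=\{\lambda(s-x_j)-\lambda(s)\}+(1-y_j)\lambda(s)$$
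is non-decreasing in $s$, by concavity.

Let $x$ be the total length of the intervals $[v_j,w_j]$. Every $y_j$ is at least $\inf_{i\ge J_N}\kappa_i=\kappa_F-o(1)$. So (4.16) at $s=T$ gives
$$x-\theta\{\lambda(T-x)-\kappa_F\lambda(T)\}\le(\theta_c-\theta+o(1))\lambda_N .$$
As a function of $x$, the left side vanishes at $\Psi_{\kappa_F}(N)$ and has slope at least 1. Hence $x\le\Psi_{\kappa_F}(N)+(\theta_c-\theta+o(1))\lambda_N$.

The integers with $\log n\in[v_j,w_j]$ have logarithmic measure at most $w_j-v_j+e^{-v_j}$, and $\sum_je^{-v_j}=O(1)$ because $v_{j+1}>v_j+1$. The integers with $\log n<16J_N^2$ contribute $o(\lambda_N)$. Thus
$$\mathcal L_N(E'')\le\Psi_{\kappa_F}(N)+(\theta_c-\theta+o(1))\lambda_N. \tag{4.17}$$

**Step 5: a single exceptional set.** By (4.12), each set $G_j:=\{n:\delta_n>1/j\}$ lies in $E'\cup E''$ up to finitely many points. These sets do not depend on $b$ or $c$, and $\theta_c\downarrow\theta$ as $c\uparrow1-\gamma$. So (4.5) and (4.17) show that every $G_j$ satisfies (2.4).

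Choose $N_1<N_2<\cdots$ such that $\mathcal L_N(G_j)\le\Psi_{\kappa_F}(N)+\lambda_N/j$ for $N\ge N_j$, and put
$$E:=\bigcup_j\big(G_j\cap[N_j,N_{j+1})\big).$$
Since the $G_j$ increase, $E$ satisfies (2.4). Outside $E$ we have $\delta_n\to0$.

**Step 6: the case (2.5).** Since $J\in\mathcal I_n$, on $\Omega_n$ we have $d_i\le Cd_J\le C/\hat k'$ for all $i\ge J$. So (4.6) holds for all large $n$.

Let $i_0:=\lfloor\tau\rfloor+J+1$. By (4.7) and (4.9), $\sqrt{n_{i_0}}\,d_{i_0}\le\lambda_n^3$. Then (2.5) gives
$$\sqrt{n_i}\,d_i\le C\lambda_n^3e^{J/2}e^{-(i-\tau)/2},\qquad i\ge i_0 .$$
As $J=o(\sqrt{\lambda_n})$, (4.10) also holds for all large $n$. Step 3 therefore applies along the whole sequence. $\square$

### 4.3 Proof of Theorem 2.3

Let $\psi$ vanish outside $[1,2]$ and equal 1 on $[3/2,2]$. On $[1,3/2)$, let it equal the negative constant for which $\int\psi(y)y^{-\alpha-1}dy=0$. Then $|\psi|\le1$ and $a_0:=\alpha\int\psi(y)y^{-\alpha}dy>0$.

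Start from the Pareto law $F_1$ on $[1,\infty)$. For $j\ge2$, obtain $F_j\in\mathcal P_\alpha$ by multiplying the density of $F_{j-1}$ by $1+\varepsilon_j\psi(p_j^\gamma x)$. Here $0<\varepsilon_j\le1/j$, and $p_j$ is so small that this perturbation lies beyond the earlier ones. The mean increases by
$$\Delta_j:=a_0\varepsilon_jp_j^{1-\gamma}.$$
The chi-square divergence of $F_j$ from $F_{j-1}$ is at most $\varepsilon_j^2p_j$. By the Cauchy–Schwarz inequality, any event $A$ depending on $n$ observations satisfies
$$P_{F_j}(A)^2\le\exp(n\varepsilon_j^2p_j)\,P_{F_{j-1}}(A). \tag{4.18}$$

For each part of the theorem, and with $j$ and $F_{j-1}$ fixed, we give below a sequence of choices of $p_j$, $\varepsilon_j$ and a finite set $E_j$ of sample sizes. Along this sequence $p_j\to0$, $\min E_j\to\infty$, the product $\varepsilon_j^2p_j\max E_j$ is bounded, and
$$\max_{n\in E_j}P_{F_{j-1}}\big(\tilde\mu_n>\mu(F_{j-1})+\Delta_j/2\big)\to0. \tag{4.19}$$
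By (4.18), we can go so far along the sequence that the events in (4.19) have $F_j$-probability at most $1/j$. For $j\ge3$ we also require $\min E_j>\max E_{j-1}$ and $p_j\max E_{j-1}\le1/j$.

Let $F$ be the limit law and $E:=\bigcup_jE_j$. The quantity $|x^\alpha(1-F(x))-1|$ is at most $\varepsilon_j$ on $[p_j^{-\gamma},2p_j^{-\gamma}]$, and it vanishes elsewhere on $[1,\infty)$. Hence $1-F(x)\sim x^{-\alpha}$.

For $n\in E_j$, the laws of the sample under $F$ and $F_j$ differ by at most $np_{j+1}\le1/j$ in total variation. Moreover $\mu(F)\ge\mu(F_{j-1})+\Delta_j$. Thus
$$P_F\big(\tilde\mu_n\le\mu(F)-\Delta_j/2\big)\ge1-2/j,\qquad n\in E_j. \tag{4.20}$$

*Choices for (i).* Let $N\to\infty$, and write $T=\log N$ and $\Psi=\Psi_\kappa(N)$. Take
$$p_j=e^{-T+\kappa\lambda(T)},\qquad\varepsilon_j=j^{-1}e^{-\kappa\lambda(T)/2},\qquad E_j=\{n:\ T-(1-1/j)\Psi\le\log n\le T\}.$$
Then $N\varepsilon_j^2p_j=j^{-2}$, $\min E_j\to\infty$ by (2.3), and
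$$\Delta_j=(a_0/j)\exp\{-(1-\gamma)(T+\theta\kappa\lambda(T))\}.$$
For $n\in E_j$, (2.2) gives $t+\theta\lambda(t)\ge T+\theta\kappa\lambda(T)+\Psi/j$. Hence
$$\frac{n^{\gamma-1}K_n^{1/2-\gamma+\eta}}{\Delta_j}\le\frac j{a_0}\exp\{\eta\lambda(T)-(1-\gamma)\Psi/j\}.$$
By (2.3), this tends to zero if $\eta$ is small enough. So (2.6) implies (4.19).

Taking $N$ large at each stage also ensures $\mathcal L_N(E_j)\ge(1-2/j)\Psi_\kappa(N)$. With (4.20), this gives both displayed conclusions of (i).

It remains to check that $\kappa_F\ge\kappa$. The defects of $F$ vanish unless $i=\log(1/p_j)+O(1)$ for some $j$. In that case $d_i\le C\varepsilon_j\le e^{-\kappa\lambda(T)/2}$ for large $j$, where $T$ is the value used at stage $j$. Therefore
$$\kappa_i\ge\min\Big\{1,\frac{\kappa\lambda(T)}{\lambda(T+O(1))}\Big\}\to\kappa .$$

*Choices for (ii).* Take $\varepsilon_j=1/j$, define $H_j$ by $a_0\varepsilon_jH_j^{1-\gamma}=2j$, and let $p_j\to0$. Let $E_j$ consist of the integers in $[H_j/p_j,3H_j/p_j]$ that are not exceptional for $F_{j-1}$.

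On $E_j$ we have $\Delta_j\ge2jn^{\gamma-1}$, so (4.19) holds. The logarithmic measure of $E_j$ tends to $\log3$, and we may require it to exceed 1. Now (4.20) proves (ii). $\square$

### 4.4 Proof of Theorem 2.4

Take $b=1/4$, and let $E$ be the set $E'$ of Step 1 in Section 4.2. Its size is given by (4.5).

The variable $\hat k'\le J$ is $\mathcal G_{m'}$-measurable, where $m'=\lfloor e^{-2}J^3\rfloor$. By (4.3) and (4.6), the event
$$\{\hat k'\ge\underline k_n,\ \hat k'B_n(\hat k')\le C\}\in\mathcal G_{m'}$$
has probability tending to one along $n\notin E$. Apply Lemma A.4(ii). $\square$

## 5. Concluding notes

Second-order conditions are not needed for Gaussian inference on a heavy-tailed mean that is faster than the sample mean, except on a set of sample sizes that can be made arbitrarily thin. Theorems 2.2 and 2.3 determine how the worst-case size of this set depends on the accuracy sought.

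The results are asymptotic and pointwise in $F$, and the exceptional set is not known to the statistician. Logarithmic density cannot be replaced by natural density, since the sets in Theorem 2.3(i) contain blocks of integers whose endpoint ratios tend to infinity. The constants in the rule were chosen to make the proofs simple, and we make no claim about small samples.

Under third-order conditions, explicit bias correction can be faster than the rate in the third row of Example 3.2. Such corrections remain subject to Theorem 2.3. We have not studied how to combine them with the present rule.

## A. Appendix: auxiliary results

We use the notation of Section 4. Lemmas A.1 and A.2 hold for every $\gamma>0$.

Let $g_i$ be a best affine approximation to $h$ on $[i-1,i+1]$, and let $\gamma_i$ be its slope. By (4.1), $d_i\to0$ and $\gamma_i\to\gamma$.

**Lemma A.1.** *For all large $I$ and all $s\ge I$,*
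$$|h(s)-g_I(s)|\le4\sum_{I\le i\le s}(1+s-i)\,d_i. \tag{A.1}$$

**Proof.** The affine function $g_{i+1}-g_i$ is bounded in absolute value by $d_i+d_{i+1}$ on $[i,i+1]$. At $s\ge i$ it is therefore bounded by $(d_i+d_{i+1})\{1+2(s-i)\}$. Sum this over $I\le i<\lfloor s\rfloor$ and add $|h(s)-g_{\lfloor s\rfloor}(s)|\le d_{\lfloor s\rfloor}$. $\square$

**Lemma A.2.** *For any $j_n\to\infty$, with probability tending to one,*
$$|Z_{j-1}-\log(n/j)|\le j^{-1/2}\log j\qquad\text{for all }j_n\le j\le n. \tag{A.2}$$
*If $\Omega_n$ is this event with $j_n=J_n$, then (4.2) holds on $\Omega_n$ for large $n$.*

**Proof.** The variable $e^{-Z_{j-1}}$ is the $j$th smallest of $n$ independent uniform variables. Chernoff's bound for the binomial law gives
$$P(|Z_{j-1}-\log(n/j)|>x)\le2e^{-jx^2/3},\qquad0\le x\le1 .$$
At $x=j^{-1/2}\log j$ these bounds are summable in $j$, which proves (A.2).

Work on $\Omega_n$, and let $i\in\mathcal I_n$. For $|s-i|\le2$ we have $\hat h(s)=h(z(s))$, where $z(s):=Z_{\lfloor ne^{-s}\rfloor}$ satisfies $|z(s)-s|\le\epsilon:=C\nu_i\le1$. Lemma A.1 with $I=i-2$, and the definition of $d_{i-2}$, show that
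$$\sup_{|s-i|\le2}|\hat h(s)-g_{i-2}(s)|\le C\max_{|j-i|\le3}d_j+C\nu_i .$$
This gives the upper bound in (4.2). The right side tends to zero uniformly in $i$. Hence $\hat d_i=2D_2(\hat h;i)$, and a best affine approximation $\hat g$ to $\hat h$ on $[i-2,i+2]$ has bounded slope.

For $|s-i|\le1$, monotonicity of $h$ gives $\hat h(s-\epsilon)\le h(s)\le\hat h(s+\epsilon)$. Thus $|h(s)-\hat g(s)|\le\hat d_i/2+C\nu_i$, which is the lower bound. $\square$

For $\gamma<1$, define
$$M(s):=\int_0^\infty e^{h(s+v)-v}dv=\mathbf E[X_1\mid\xi_1>s],$$
so that $M(0)=\mu$.

**Lemma A.3.** *Let $1/2<\gamma<1$. Let $k\to\infty$ and $k/m\to0$, and let $s=s_m\ge0$ be an arbitrary non-random sequence. Put $Y_j:=e^{h(s+\xi_j)}$ for $j\le m$, $Z:=s+\xi_{m-k,m}$ and $u:=e^{h(Z)}$. Then*
$$\frac{\sum_{j\le m-k}Y_{j,m}+kM(Z)-mM(s)}{u\sqrt k}\overset d\to\mathcal N\Big(0,\frac1{(1-\gamma)^2}+\frac1{2\gamma-1}\Big).$$

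**Proof.** The variable $q:=e^{-(Z-s)}$ is a uniform order statistic, and $(k-mq)/\sqrt k\overset d\to\mathcal N(0,1)$.

Given $Z$, the $m-k-1$ smallest $Y_j$ are distributed as an ordered sample of independent variables $Y_j'\in[0,u]$ with
$$\mathbf E[(Y_1')^p\mid Z]=\frac q{1-q}\int_0^{Z-s}e^{ph(Z-v)+v}dv,\qquad p=1,2 .$$
Fix $\gamma'\in(1/2,\gamma)$. By (4.1) and monotonicity of $h$, we have $e^{h(Z-v)-h(Z)}\le Ce^{-\gamma'v}$ for $0\le v<Z$ once $Z$ is large. This bound and dominated convergence give
$$a:=\mathbf E[Y_1'\mid Z]=O_p(uq^{\gamma'})=o_p(u\sqrt q),\qquad\frac{\operatorname{Var}(Y_1'\mid Z)}{qu^2}\overset p\to\frac1{2\gamma-1}.$$
Likewise, (4.1) gives $M(Z)/u\overset p\to1/(1-\gamma)$.

Since $M(s)=(1-q)a+qM(Z)$, the numerator in the lemma equals
$$\sum_{j<m-k}(Y_j'-a)+(k-mq)\{M(Z)-a\}+(u-a).$$
Divide by $u\sqrt k$. The summands in the first term are then bounded by $k^{-1/2}$. By Lindeberg's theorem, the conditional law of that term given $Z$ tends in probability to $\mathcal N(0,1/(2\gamma-1))$. The second term is a function of $Z$ and tends to $\mathcal N(0,(1-\gamma)^{-2})$. The third tends to zero. $\square$

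**Lemma A.4.** *Let $n\to\infty$ along any infinite set, and let $m\to\infty$ be non-random with $m/n\to0$. Let the integer $k$ and the event $A_n$ be $\mathcal G_m$-measurable. Suppose that $k\to\infty$ and $k/m\to0$ uniformly on $A_n$.*

*(i) Let $1/2<\gamma<1$ and $0<b<1-\gamma$. If $\sqrt kB_n(k)\to0$ uniformly on $A_n$, then*
$$\sup_z|P(S_n(k)\le z,\,A_n)-\Phi(z)P(A_n)|\to0 .$$

*(ii) Let $\gamma>0$ and $b=1/4$, and let $np_n$ have a positive finite limit. If $kB_n(k)$ is uniformly bounded on $A_n$, then the same conclusion holds for the statistic in (2.7).*

**Proof.** (i) Put
$$W:=\sum_{j\le n-m}X_{j,n}+mM(Z_m)-n\mu ,$$
which is $\mathcal G_m$-measurable. Lemma A.3 with $s=0$ gives $W=O_p(\sqrt m\,U(n/m))$. By (4.1) and $\gamma>1/2$, we have $\sqrt m\,U(n/m)=o(\sqrt k\,U(n/k))$ uniformly on $A_n$. Also $Z_m-\log(n/m)=O_p(m^{-1/2})$. After deleting from $A_n$ a $\mathcal G_m$-event of vanishing probability, we may therefore assume that, uniformly on $A_n$,
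$$\frac W{\sqrt k\,U(n/k)}\to0,\qquad\sqrt k\,\{Z_m-\log(n/m)\}\to0 .$$

It suffices to prove conditional convergence to $\mathcal N(0,1)$ along an arbitrary sequence of conditioning values in $A_n$. Given $\mathcal G_m$, the quantities $k$, $Z_m$ and $W$ are constants. The top $m$ observations form an ordered sample of the kind in Lemma A.3, with $s=Z_m$. All probability statements below are conditional.

Write $Z=Z_k$ and $u=X_{n-k,n}$. Then $Z-\log(n/k)=O_p(k^{-1/2})$ and $u/U(n/k)\overset p\to1$. With $I$ as in (4.4), put
$$r(v):=h(Z+v)-h(Z)-\gamma_Iv=(h-g_I)(Z+v)-(h-g_I)(Z).$$
With probability tending to one $Z\in[I-1,I+2]$. On that event, (A.1) and the definition of $d_I$ give
$$\int_0^\infty|r(v)|e^{-bv}dv\le CB_n(k). \tag{A.3}$$

The excesses of the top $k$ exponential variables over $Z$ form an ordered standard exponential sample, independent of $\mathcal G_k$. Let $\bar\xi$ be their average. By (A.3) and Markov's inequality,
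$$\hat\gamma(k)=\gamma_I\bar\xi+O_p(B_n(k)). \tag{A.4}$$
Since $\gamma<1-b$, (4.1) shows that $h(Z+v)-h(Z)$ and $\gamma_Iv$ are both at most $1+(1-b)v$. The mean value theorem and (A.3) then give
$$\Big|\frac{M(Z)}u-\frac1{1-\gamma_I}\Big|\le e\int_0^\infty|r(v)|e^{-bv}dv\le CB_n(k). \tag{A.5}$$

Now decompose
$$n(\hat\mu_n(k)-\mu)=W+\Big[\sum_{n-m<j\le n-k}X_{j,n}+kM(Z)-mM(Z_m)\Big]+k\Big[\frac u{1-\hat\gamma(k)}-M(Z)\Big],$$
and divide by $u\sqrt k$. The first term vanishes. The second is $\mathcal G_k$-measurable and is covered by Lemma A.3. By (A.4) and (A.5), the third equals
$$\frac{\gamma}{(1-\gamma)^2}\sqrt k\,(\bar\xi-1)+o_p(1).$$
The local slope $\gamma_I$ cancels here, so no rate for $\gamma_I\to\gamma$ is needed.

By independence, the limit is centred normal with variance
$$\frac1{(1-\gamma)^2}+\frac1{2\gamma-1}+\frac{\gamma^2}{(1-\gamma)^4}=\sigma^2(\gamma).$$
Since $\hat\gamma(k)\overset p\to\gamma$, part (i) follows.

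(ii) Condition in the same way, omitting $W$. Relations (A.3) and (A.4) hold for every $\gamma>0$. Put $\Lambda:=\log\{k/(np_n)\}=\log k+O(1)$. Then
$$\log\frac{\hat x_n}{Q(1-p_n)}=(\hat\gamma(k)-\gamma_I)\Lambda+\gamma_I\Big(Z-\log\frac nk\Big)+(h-g_I)(Z)-(h-g_I)\Big(\log\frac nk+\Lambda\Big).$$
The second term is $O_p(k^{-1/2})$. By (A.1), the last two are $O_p(\Lambda e^{b\Lambda}B_n(k))=O_p(\Lambda k^{-3/4})$. By (A.4), the statistic in (2.7) is therefore $\sqrt k\,(\bar\xi-1)+o_p(1)$. $\square$
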